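\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Iso}{\mathcal{I}}

\title{The Optimal Success Probability of (Partial) Unit Memory Codes\\ near the Capacity of $q$-ary Symmetric and Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best per-block success probability of (Partial) Unit Memory codes on a fixed $q$-ary symmetric or erasure channel with capacity $C$ and dispersion $V>0$, as the block length $n$ grows. Success means that the code block is recovered, and the probability is guaranteed for every position and every message. The best codes with success probability $\Phi(z)$ carry
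\[
nC+\sqrt{nV}\int_z^\infty\big(1-\Phi(y)\big)\,dy+o(\sqrt n)
\]
nats per block, where $\Phi$ is the standard normal distribution function. Independent block codes carry $nC-z\sqrt{nV}+o(\sqrt n)$. Up to $o(\sqrt n)$, unit memory is optimal among all codes of any memory on the symmetric channel, and among all linear codes on the erasure channel. The codes are time-invariant and are obtained by a random choice.
\end{abstract}

\section{Introduction}

(Partial) Unit Memory ((P)UM) codes go back to Lee \cite{Lee} and Lauer \cite{Lauer}. Thommesen and Justesen \cite{TJ} bounded their distances and error exponents, and Dettmar and Sorger \cite{DS} decoded them with four block decoders. Puchinger, M\"uelich and Bossert \cite{PMB} computed the probability that this decoder finds a given block, and deduced that it beats independent block codes when the noise is small. This leaves open how large the success probability of a (P)UM code can be, and whether more memory would increase it.

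For block codes, the first question is answered by the normal approximation \cite{Strassen,Hayashi,PPV}. If a block carries $nC+x\sqrt{nV}$ nats, the best success probability tends to $\Phi(-x)$. The closest result for codes with memory that we know of is due to Lee, Tan and Khisti \cite{LTK}. For $x<0$, they bound the error probability of time-varying random streaming codes by a quantity that vanishes as the decoding delay grows. They give no converse in this regime; the exact results of \cite{LTK2} concern moderate deviations.

Here we answer both questions for the $q$-ary symmetric channel and, within linear codes, for the erasure channel. With $\psi(z):=\int_z^\infty(1-\Phi(y))\,dy$, the best success probability tends to
\begin{equation}\label{eq:limit}
P^*(x):=\begin{cases}1,& x\le 0,\\ \Phi\big(\psi^{-1}(x)\big),& x>0.\end{cases}
\end{equation}
Time-invariant PUM codes attain this limit, and neither more memory nor time variation improves it. At capacity, the success probability thus rises from $1/2$ to $1$. For every fixed target in $(0,1)$, the optimal rate approaches capacity from \emph{above}.

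In our construction, an unusually noisy block loses its own information but does only bounded damage to its neighbors. The converse bounds the conditional entropy of the whole code sequence. For a single block, entropy bounds of order $\sqrt n$ were proved by Polyanskiy and Verd\'u \cite{PV} and by Liu, van Handel and Verd\'u \cite{LHV}. They cannot simply be summed over the blocks, since the decision on one block may depend on arbitrarily many others. The main step is therefore an estimate that has the exact constant and does not depend on the number of blocks (Lemma~\ref{lem:key}).

\section{(Partial) Unit Memory Codes}

\subsection{Encoding}

We follow the notation of \cite{PMB}. Let $\F=\F_q$. An $(n,k|k_1)$ code is given by matrices $\ve G_0^*,\ve G_1^*\in\F^{k_1\times n}$ and $\ve G_0^\diamond\in\F^{(k-k_1)\times n}$ whose $k+k_1$ rows are linearly independent. It maps information vectors $\ve i_t=(\ve i_t^*,\ve i_t^\diamond)\in\F^{k_1}\times\F^{k-k_1}$, with $\ve i_0=\ve i_L=\ve 0$, to the blocks
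\[
\ve c_t=\ve i_t^*\ve G_0^*+\ve i_t^\diamond\ve G_0^\diamond+\ve i_{t-1}^*\ve G_1^*,\qquad t=1,\dots,L.
\]
It is a UM code if $k_1=k$, and a PUM code otherwise. We call $\ve i_t^*$ the \emph{state} and write $\Cc_{01}$ for the row space of $\ve G_0^\diamond$.

By a \emph{code with arbitrary memory} we mean any nonempty set $\Cc\subseteq(\F^n)^L$. A (P)UM code gives a linear such set of size $q^{k(L-1)}$.

\subsection{Channels}

The received blocks are $\ve r_t=\ve c_t+\ve e_t$. Each error symbol $e$ may come with side information $\omega$ from a finite set, which the receiver sees. The pairs $(e,\omega)$ are i.i.d.\ and independent of the input. Put $\iota(e):=-\ln\Prob(e\mid\omega)$, extend $\iota$ additively to vectors, and let
\[
H_0:=\E\,\iota(e),\qquad C:=\ln q-H_0,\qquad V:=\Var\iota(e).
\]
The channel is fixed throughout. We assume $V>0$, which implies $H_0>0$ and $C>0$. The two main examples are as follows.
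\begin{itemize}
\item In the \emph{$q$-ary symmetric channel} with $0<p<1-1/q$, each nonzero error symbol has probability $p/(q-1)$ and there is no side information. Here $V=p(1-p)\ln^2\frac{(1-p)(q-1)}{p}$.
\item In the \emph{erasure channel} with $0<p<1$, the flag $\omega$ marks a position with probability $p$. The error is uniform at marked positions and zero elsewhere. Here $V=p(1-p)\ln^2q$.
\end{itemize}

\subsection{Decoding}

A decoder sees the whole channel output and may be randomized. For each $t$, it returns at most $\Lambda$ candidates for $\ve c_t$, where $\Lambda=1$ unless stated otherwise. As in \cite{PMB}, block $t$ counts as decoded if one of them is $\ve c_t$. The \emph{success probability} $P_t$ is the probability of this event, minimized over the sent sequences. We ask for a lower bound on $P_t$ at every $t$. An average over $t$ would allow a time-varying code to give up a fixed set of blocks.

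\section{The Optimal Success Probability}

For a standard normal variable $Z$ we have $\psi(z)=\E(Z-z)^+$. Hence $\psi$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$, and $\psi(z)>-z$.

\subsection{Partial Unit Memory Codes}

\begin{theorem}\label{thm:ach}
Consider any channel of Section~2.2 and real numbers $x,z$ with $x<\psi(z)$. Suppose that
\[
k\ln q=nC+x\sqrt{nV}+o(\sqrt n),\qquad k_1/\sqrt n\to\infty,\qquad k_1/n\to0 .
\]
Then there are $(n,k|k_1)$ PUM codes with $P_t\ge\Phi(z)-o(1)$, uniformly in $t$ and $L$. With this probability the decoder finds both $\ve c_t$ and $\ve i_t$, and it reads only blocks within distance $O(k_1/\sqrt n)$ of $t$.
\end{theorem}

The decoder follows the plan of \cite{DS}: it finds some states without prior knowledge, fills the gaps, and finishes in $\Cc_{01}$. Its first two steps, however, work on windows of blocks. They are governed by a random walk similar to the information debt of \cite{Martinian,Su}.

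\begin{proof}
\emph{The code.} Put $\nu:=k_1\ln q$, $\rho:=(n-k)\ln q$, and
\[
n':=\Big\lceil\big((k-k_1)\ln q+z\sqrt{nV}\big)/C\Big\rceil,\qquad
\rho':=(n'-k+k_1)\ln q=n'H_0+z\sqrt{nV}+O(1).
\]
Since $n-n'=(1+o(1))\nu/C$, we have $n'<n$ for large $n$, and $n'/n\to1$. Split each error block as $(\ve e_t',\ve e_t'')$ with $\ve e_t'\in\F^{n'}$.

There is a linear $(n',k-k_1)$ code $\Cc'$ for which $\ve e_t'$ can be found from its coset and the side information with probability at least $\Phi(z)-o(1)$. Indeed, choose $\Cc'$ uniformly and look for a coset element with $\iota\le\rho'-\ln n$. By the central limit theorem, $\ve e_t'$ qualifies with probability $\Phi(z)+o(1)$. At most $e^{\rho'}/n$ other vectors satisfy the inequality, and each lies in the coset with probability at most $e^{-\rho'}$.

Fix such a $\Cc'$ and let $\Cc_{01}:=\Cc'\times\{\ve 0\}$. Choose $\ve G_0^*$ and $\ve G_1^*$ independently and uniformly.

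\emph{Error weights.} The states are decoded in the quotient space
\[
\mathcal U:=\F^n/\Cc_{01}=(\F^{n'}/\Cc')\times\F^{n-n'},\qquad |\mathcal U|=e^{\rho+\nu}.
\]
Given the side information of block $t$, define a product distribution $\mu_t$ on $\mathcal U$. Its first factor is the average of the uniform distribution and the conditional distribution of $\ve e_t'+\Cc'$. Its second factor is the conditional distribution of $\ve e_t''$. The weight $w_t:=-\ln\mu_t$ satisfies
\[
w_t(\ve e_t+\Cc_{01})\le X_t:=\ln2+\min\{\iota(\ve e_t'),\rho'\}+\iota(\ve e_t'').
\]
The $X_t$ are i.i.d.\ with $\Var X_t\le nV$. By the central limit theorem and uniform integrability,
\[
\E X_t=\ln 2+nH_0-\E\big(\iota(\ve e'_t)-\rho'\big)^+=nH_0-\psi(z)\sqrt{nV}+o(\sqrt n).
\]
On the other hand, $\rho=nH_0-x\sqrt{nV}+o(\sqrt n)$. So for large $n$,
\begin{equation}\label{eq:drift}
\E X_t\le\rho-2\Delta,\qquad\text{where }\Delta:=\tfrac13\big(\psi(z)-x\big)\sqrt{nV}.
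\end{equation}

\emph{The decoder.} Outside $1,\dots,L$, the receiver simulates the transmission of zero blocks. For guessed states $\ve a_h\in\F^{k_1}$, the \emph{residual} in block $h$ is
\[
\ve y_h:=\ve r_h-\ve a_h\ve G_0^*-\ve a_{h-1}\ve G_1^*+\Cc_{01}\in\mathcal U.
\]
Let $W:=\lceil2\nu/\Delta\rceil$ and $W_0:=\lceil\sqrt{\nu/\Delta}\,\rceil$. Both tend to infinity and are $O(k_1/\sqrt n)$. Block $t$ is decoded in three steps.
\begin{enumerate}
\item For each $j$ with $1\le|j-t|\le W_0$, look for $\ve a_{j-1},\dots,\ve a_{j+W-1}$ such that
\[
\sum_{h=j}^{j+\ell-1}w_h(\ve y_h)\le\ell(\rho-\Delta)\qquad\text{for all }\ell=1,\dots,W.
\]
If there is a solution, call $j$ an \emph{anchor} and store $(\ve a_{j-1},\ve a_j)$ from one solution.
\item Pick anchors $j_-<t<j_+$. Extend the stored values $\ve a_{j_-},\ve a_{j_+-1},\ve a_{j_+}$ to a sequence $\ve a_{j_-},\dots,\ve a_{j_+}$ with $w_h(\ve y_h)\le\rho+\nu/(4W_0)$ for $j_-<h\le j_+$.
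\item Decode $\ve r_t-\ve a_t\ve G_0^*-\ve a_{t-1}\ve G_1^*$ in $\Cc_{01}$, using the decoder of $\Cc'$.
\end{enumerate}

\emph{The true states pass the tests.} Fix $j_0\in\{t-W_0-1,\,t\}$ and let $S_\ell:=\sum_{h=j_0+1}^{j_0+\ell}(X_h-\rho+\Delta)$. We use \eqref{eq:drift} and apply Kolmogorov's inequality on each range $2^mW_0\le\ell<2^{m+1}W_0$. This gives
\[
\Prob(S_\ell\ge0\text{ for some }\ell\ge W_0)\le\sum_{m\ge0}\frac{2^{m+1}W_0\,nV}{(2^mW_0\Delta)^2}=O(1/W_0).
\]
Outside this event, $(S_\ell)_{\ell\ge0}$ attains its maximum at some $\ell^*<W_0$. The true states then solve Step~1 at $j=j_0+\ell^*+1$. So with probability $1-o(1)$, there are anchors on both sides of $t$. By Chebyshev's inequality, the true states violate a condition of Step~2 with probability $O(W_0^3n/\nu^2)=O(1/W_0)$.

\emph{Wrong states fail the tests.} Since all blocks use the same matrices, the residuals need not be independent. Put $\ve d_h:=\ve i_h^*-\ve a_h$, so that $\ve y_h=\ve e_h+\ve d_h\ve G_0^*+\ve d_{h-1}\ve G_1^*+\Cc_{01}$. Call $(\ve d_{j-1},\dots,\ve d_{j+\ell-1})$ a \emph{run} of length $\ell$ if its $\ell$ pairs $(\ve d_{h-1},\ve d_h)\in\F^{2k_1}$ are linearly independent. For a fixed run and fixed noise, the $\ell$ residuals are independent and uniform on $\mathcal U$. At most $e^\theta$ tuples in $\mathcal U^\ell$ have total weight at most $\theta$. Hence
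\begin{equation}\label{eq:run}
\Prob\Big(\sum_{h=j}^{j+\ell-1}w_h(\ve y_h)\le\theta\Big)\le e^{\theta-\ell(\rho+\nu)}.
\end{equation}
Call a run \emph{closed} if its last entry lies in the span of its other entries. There are at most $q^\ell e^{\ell\nu}$ closed runs of length $\ell$, and at most $q^\ell e^{(\ell-1)\nu}$ of them start with $\ve 0$. If the pair that follows a run depends linearly on the pairs of the run, then the run is closed, as one sees by comparing first components.

Suppose that Step~1 has a solution at $j$ with $(\ve d_{j-1},\ve d_j)\ne\ve0$. Its longest initial run is closed or has length $W$. By \eqref{eq:run}, this has probability at most
\[
\sum_{\ell\ge1}(qe^{-\Delta})^\ell+e^{\nu-W\Delta}=e^{-\Omega(\sqrt n)},
\]
which remains $o(1)$ after a union bound over $j$.

Suppose next that the stored values are correct and that Step~2 has a wrong solution. Let $j$ be its first index with $\ve d_j\neq\ve 0$. The pair $(\ve d_{j_+-1},\ve d_{j_+})$ is zero. So the longest run starting with $\ve d_{j-1}=\ve0$ is closed and has length $\ell\le2W_0$. Its total weight is at most $\ell\rho+\nu/2$. Summing \eqref{eq:run} over $j$, $\ell$ and the runs bounds the probability by $4W_0^2\,q^{2W_0}e^{-\nu/2}=o(1)$.

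\emph{Choice of the matrices.} The bad events above depend only on the matrices and the noise. For fixed matrices, their probability does not depend on $t$, $L$ or the information sent. Its average over the matrices is $o(1)$. Moreover, the $k+k_1$ rows are dependent with probability at most $q^{k+k_1-n}=o(1)$. Hence there is one admissible choice for which Steps~1 and~2 return $\ve i_{t-1}^*$ and $\ve i_t^*$ with probability $1-o(1)$. Step~3 adds a failure probability of at most $1-\Phi(z)+o(1)$.
\end{proof}

\subsection{Codes with Arbitrary Memory}

We prove the converse in two cases.
\begin{itemize}
\item[(A)] There is no side information, and the distribution $P$ of an error symbol has full support and is not uniform. The code $\Cc$ is arbitrary.
\item[(B)] The channel is the erasure channel, and $\Cc$ is $\F$-linear.
\end{itemize}
Fix $z\in\mathbb R$ and a sequence $\Lambda=e^{o(\sqrt n)}$, and assume that $P_t\ge\Phi(z)$ for all $t$. Every estimate in this subsection is uniform in $L$, $t$, the code, the decoder and the sent sequence.

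We help the receiver in two ways at once: we improve the channel, and we reveal hash bits of each block. Channel improvement is effective if the decision on a block is sensitive to the noise, and hash bits are effective if it is not. With equal amounts of both, the failure probability falls at least like a Gaussian tail, whatever the sensitivity. We then add up the information that was given away, in the spirit of the area theorem \cite{MMU}. The smoothing of the decoder by a Markov semigroup is an idea of \cite{LHV}. Isoperimetry was used to follow the decoding error along a family of channels in \cite{TZ}.

\paragraph{Improved channels.}
For small $s\ge0$ we define a channel with output $\ve r^s$ and capacity $C_s$, such that $s=0$ is the given channel. We write $\Prob_s$ and $\E_s$ for its noise and put $J:=\frac{d}{ds}C_s\big|_{s=0}$.

In case (A), the error distribution is $P^s(a):=\frac1q+e^{qs}\big(P(a)-\frac1q\big)$. Let $T_s$ be the Markov kernel that keeps each symbol with probability $e^{-qs}$ and otherwise redraws it uniformly. Then $P^{s+s'}T_{s'}=P^s$. Let $M(\alpha,\beta):=(\alpha-\beta)/\ln(\alpha/\beta)$ be the logarithmic mean, with $M(\alpha,\alpha):=\alpha$. With sums over unordered pairs of distinct symbols,
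\begin{equation}\label{eq:JV}
J=\sum_{\{a,a'\}}M\big(P(a),P(a')\big)\ln^2\frac{P(a)}{P(a')},\qquad
V=\sum_{\{a,a'\}}P(a)P(a')\ln^2\frac{P(a)}{P(a')}.
\end{equation}
We put
\[
\kappa:=\min_{a\ne a'}\frac{M(P(a),P(a'))}{P(a)P(a')}=\min_{a\ne a'}M\Big(\frac1{P(a)},\frac1{P(a')}\Big).
\]

In case (B), the erasure probability is $p-s$, and the noise is the erasure pattern. Here $J=\ln q$, and we put $\kappa:=1/(p(1-p)\ln q)$.

In both cases, define
\[
\tilde V:=J/\kappa .
\]
Then $\tilde V=V$ for the erasure channel. The same holds for the $q$-ary symmetric channel: only the pairs $\{0,a\}$ contribute to \eqref{eq:JV}, and they attain the minimum in $\kappa$ because $M$ is increasing in each argument.

\paragraph{Scores.}
Fix $t$ and the sent sequence $\ve c$. We define a function $g_s\le0$ of the noise with the following property.
\begin{itemize}
\item[($*$)] For every $b\ge0$, the receiver can compute from $\ve r^s$ a list of at most $qn\Lambda e^b$ words that contains $\ve c_t$ whenever $g_s\ge-b$.
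\end{itemize}
In case (A), let $f_{\ve v}(\ve r)$ be the probability that the decoder lists $\ve v\in\F^n$ for block $t$ on input $\ve r$. Put $f(\ve e):=f_{\ve c_t}(\ve c+\ve e)$ and $g_s:=\ln T_sf$. The kernel $T_s$ commutes with translations, and $\sum_{\ve v}T_sf_{\ve v}\le\Lambda$. So the list $\{\ve v:T_sf_{\ve v}(\ve r^s)\ge e^{-b}\}$ satisfies ($*$).

In case (B), the values of block $t$ that are consistent with the unerased symbols form an affine space. Its dimension $K$ depends only on the erasure pattern, and it grows by $0$ or $1$ with each further erasure. Put $K_0:=\lceil\log_q(n\Lambda)\rceil$ and $g_s:=-(K-K_0)^+\ln q$. The list is the affine space if $g_s\ge-b$, and is empty otherwise.

For a function $h$ on a product probability space, let $\Var_ih$ be its variance in coordinate $i$ when the others are fixed, and let $\Gamma(h):=\sum_i\Var_ih$. We use the smooth step function $\chi(y):=1/(1+e^{-y/B})$ with $B:=n^{1/4}$. It satisfies
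\begin{equation}\label{eq:chi}
\chi'=\chi(1-\chi)/B,\qquad|\chi''|\le\chi'/B,\qquad\chi'(y+D)\le e^{|D|/B}\chi'(y).
\end{equation}

\begin{lemma}\label{lem:score}
The following hold uniformly for $1/n\le s\le n^{-1/7}$ and $b\in\mathbb R$.
\begin{enumerate}
\item[(i)] Changing one noise symbol changes $g_s$ by $O(\ln n)$.
\item[(ii)] $\Prob_s(g_s\ge-\ln n)\ge\Phi(z)-1/n$.
\item[(iii)] $\frac{\partial}{\partial s}\E_s\chi(g_s+b)\ge(1-o(1))\,\kappa\,\E_s\big[\chi'(g_s+b)\,\Gamma(g_s)\big]$.
\item[(iv)] $\E_s[-g_s]=O(1/s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case (A).} The one-symbol transition probabilities of $T_s$ lie in $[s/2,1]$, which gives (i). Part (ii) follows from $e^{g_s}\le1$ and $\E_se^{g_s}=\E_0f\ge\Phi(z)$.

For (iii), let $\gamma(y):=e^y-1-y\ge0$. We claim that
\begin{equation}\label{eq:two}
\alpha\gamma(y)+\beta\gamma(-y)\ge M(\alpha,\beta)\,y^2\qquad(\alpha,\beta>0,\ y\in\mathbb R).
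\end{equation}
By scaling, assume $\alpha=e^{-\theta}$ and $\beta=e^\theta$. With $w:=y-\theta$, the difference of the two sides is
\[
2\cosh w-2\cosh\theta-\frac{\sinh\theta}{\theta}(w^2-\theta^2).
\]
This is nonnegative, because the convex function $v\mapsto2\cosh\sqrt v$ lies above its tangent at $v=\theta^2$.

Let $\ve e^{i\to a}$ be $\ve e$ with symbol $i$ replaced by $a$. The generator of $T_s$ is $\mathcal Lh(\ve e)=\sum_{i,a}\big(h(\ve e^{i\to a})-h(\ve e)\big)$, and $\partial_s\E_sh=-\E_s\mathcal Lh$ for fixed $h$. With $D_{i,a}:=g_s(\ve e^{i\to a})-g_s(\ve e)$, we also have $\partial_sg_s=\sum_{i,a}(e^{D_{i,a}}-1)$. Taylor's formula, (i) and \eqref{eq:chi} give
\begin{align*}
\partial_s\E_s\chi(g_s+b)
&=\E_s\sum_{i,a}\Big[\chi'(g_s+b)(e^{D_{i,a}}-1)-\chi(g_s+b+D_{i,a})+\chi(g_s+b)\Big]\\
&\ge\E_s\Big[\chi'(g_s+b)\sum_{i,a}\big(\gamma(D_{i,a})-D_{i,a}^2/B\big)\Big].
\end{align*}
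Fix $i$ and all symbols other than the $i$-th, and write $g(a)$ for the $q$ resulting values of $g_s$. On these $q$ points, $\chi'(g_s+b)$ is constant up to a factor $1+o(1)$. By \eqref{eq:two},
\begin{align*}
\sum_{a,a'}P^s(a)\,\gamma\big(g(a')-g(a)\big)
&\ge\sum_{\{a,a'\}}M\big(P^s(a),P^s(a')\big)\big(g(a)-g(a')\big)^2\\
&\ge(1-o(1))\,\kappa\Var_ig_s .
\end{align*}
The corresponding average of the terms $D_{i,a}^2/B$ is $O(\Var_i g_s/B)$. Summing over $i$ proves (iii).

For (iv), we use Marton's sequential coupling \cite{Marton}. Let $\mu$ be the distribution with density $f/\E_0f$ with respect to $\Prob_0$. The distribution $\pi(a',a):=P^s(a')T_s(a',a)$ on $\F^2$ has marginals $P^s$ and $P$, and $\min\pi=\Omega(s)$. We generate pairs $(e_i',e_i)$ in order. Given the earlier pairs, let $\mu_i:=\mu(\,\cdot\mid e_1,\dots,e_{i-1})$. Draw $(e_i',\hat e_i)$ from $\pi$, and obtain $e_i$ from $\hat e_i$ by a maximal coupling of $P$ and $\mu_i$. Then $\ve e'\sim\Prob_s$ and $\ve e\sim\mu$.

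The conditional distribution $\pi_i$ of $(e_i',e_i)$ satisfies $\|\pi_i-\pi\|_1\le\|\mu_i-P\|_1$. The $\chi^2$ bound on relative entropy and Pinsker's inequality give
\[
D(\pi_i\|\pi)\le A\,D(\mu_i\|P),\qquad\text{where } 1\le A:=2/\min\pi=O(1/s).
\]
By the chain rule, the joint distribution $\tilde\pi$ of $(\ve e',\ve e)$ satisfies
\[
D(\tilde\pi\|\pi^{\otimes nL})\le A\,D(\mu\|\Prob_0)=A\,(\E_\mu\ln f-\ln\E_0f).
\]
We apply the Gibbs variational inequality to $\ln T_sf(\ve e')$, conditionally on $\ve e'$, and use $\ln f\le0$:
\[
\E_s[-g_s]\le-\E_\mu\ln f+D(\tilde\pi\|\pi^{\otimes nL})\le-A\ln\Phi(z).
\]

\emph{Case (B).} Here $g:=g_s$ does not depend on $s$. Let $D_i\in\{0,\ln q\}$ be the value of $g$ with position $i$ unerased, minus its value with position $i$ erased. This gives (i). For a uniform code sequence, any decoder succeeds with probability at most $\E_0\min\{1,\Lambda q^{-K}\}\le\Prob_0(g=0)+1/n$. By monotonicity, $\Prob_s(g=0)\ge\Phi(z)-1/n$, which gives (ii).

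Differentiating the product measure and using \eqref{eq:chi}, we get
\[
\partial_s\E_s\chi(g+b)=(1+o(1))\,\E_s\Big[\chi'(g+b)\sum_iD_i\Big].
\]
Since $\Var_ig=(p-s)(1-p+s)D_i\ln q$, this is (iii). Finally, let $m(s):=\E_s[-g]$. The Efron--Stein inequality gives, for all $s\in[0,n^{-1/7}]$,
\[
-m'(s)\ln q=\ln q\sum_i\E_sD_i\ge\E_s\Gamma(g)\ge\Var g\ge\Prob_s(g=0)\,m(s)^2 .
\]
So $(1/m)'$ is bounded below by a positive constant wherever $m>0$, and (iv) follows.
\end{proof}

Let $\Iso:=\Phi'\circ\Phi^{-1}$, extended by $\Iso(0)=\Iso(1)=0$. It satisfies $\Iso''=-1/\Iso$ on $(0,1)$. The next lemma is a version of Bobkov's inequality \cite{Bobkov} for functions with small increments, and the induction is his.

\begin{lemma}\label{lem:bobkov}
For every $\eta>0$ there is a $\delta>0$ with the following property. Let $h$ be a $[0,1]$-valued function on a finite product probability space that changes by at most $\delta$ when one coordinate is changed. Then
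\[
\Iso(\E h)\le\E\,\Iso(h)+(1+\eta)\,\E\sqrt{\Gamma(h)}+\eta .
\]
\end{lemma}

\begin{proof}
Put $\lambda:=1+\eta$. For small $\tau=\tau(\eta)>0$, replacing $h$ by $\tau+(1-2\tau)h$ changes each term containing $\Iso$ by at most $\eta/2$ and does not increase $\Gamma(h)$. So it suffices to show, for $h$ with values in $[\tau,1-\tau]$, that
\begin{equation}\label{eq:bob}
\Iso(\E h)\le\E\sqrt{\Iso(h)^2+\lambda^2\Gamma(h)} .
\end{equation}
Suppose first that there is one coordinate. Let $v:=\Var h\le\delta^2$, and let $\Iso_-$ and $\Iso_+$ be the minimum and maximum of $\Iso$ on $[\min h,\max h]$. By Taylor's formula, the left side of \eqref{eq:bob} is at most $\E\,\Iso(h)+v/(2\Iso_-)$. The right side is at least $\E\,\Iso(h)+\lambda^2v/(2\Iso_++\lambda\delta)$. Since $\Iso$ is continuous and positive on $[\tau,1-\tau]$, the inequality holds if $\delta=\delta(\eta)$ is small.

For $N>1$ coordinates, let $\bar h:=\E_Nh$ be the average over the last one. It satisfies the same hypotheses as $h$. The case of one coordinate and Minkowski's inequality give
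\[
\Iso(\bar h)\le\E_N\sqrt{\Iso(h)^2+\lambda^2\Var_Nh},\qquad\sqrt{\Var_i\bar h}\le\E_N\sqrt{\Var_ih}\quad(i<N).
\]
Apply the induction hypothesis to $\bar h$, insert these bounds, and use the convexity of the Euclidean norm.
\end{proof}

We now fix the proportion of the two kinds of help. For $0\le u\le2n^{1/3}$, let
\[
\sigma:=\sqrt{n\tilde V},\qquad s(u):=\frac1n+\frac{u\sigma}{2nJ},\qquad b(u):=2n^{1/3}+\frac{u\sigma}2 .
\]
For large $n$, the value $s(u)$ lies in the range of Lemma~\ref{lem:score}. Let $\varepsilon(u)$ be the maximum of $\Prob_{s(u)}\big(g_{s(u)}<-b(u)\big)$ over all $t$ and all sent sequences.

\begin{lemma}\label{lem:key}
For each fixed $u\ge0$, we have $\varepsilon(u)\le1-\Phi(z+u)+o(1)$. Moreover, $\varepsilon(u)=O(1/u^2)$ uniformly for $0<u\le2n^{1/3}$.
\end{lemma}

\begin{proof}
Since $s(u)b(u)\ge u^2/(4\kappa)$, the second claim follows from Lemma~\ref{lem:score}(iv) and Markov's inequality.

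For the first claim, let $h_u:=\chi\big(g_{s(u)}+b(u)-n^{1/3}\big)$ and $F(u):=\E_{s(u)}h_u$. Below, $\E$ is $\E_{s(u)}$, and $\chi'$ is evaluated at the same argument as $\chi$. Since $n^{1/3}/B\to\infty$, we have $1-\Prob_{s(u)}(g_{s(u)}<-b(u))\ge F(u)-o(1)$. By Lemma~\ref{lem:score}(ii), $F(0)\ge\Phi(z)-o(1)$. Lemma~\ref{lem:score}(iii) and the identity $\kappa/(nJ)=1/\sigma^2$ give
\begin{equation}\label{eq:flow}
F'(u)\ge(1-o(1))\;\E\Big[\chi'\cdot\Big(\frac\sigma2+\frac{\Gamma(g_{s(u)})}{2\sigma}\Big)\Big].
\end{equation}
We use \eqref{eq:flow} twice. First, the inner bracket is at least $\sqrt{\Gamma(g_{s(u)})}$, by the inequality of arithmetic and geometric means. By Lemma~\ref{lem:score}(i) and \eqref{eq:chi}, $\Gamma(h_u)\le(1+o(1))(\chi')^2\,\Gamma(g_{s(u)})$. Hence
\[
\E\sqrt{\Gamma(h_u)}\le(1+o(1))F'(u).
\]
Second, the bracket is at least $\sigma/2$, and $B=o(\sigma)$. Hence $\E[h_u(1-h_u)]=B\,\E\chi'=o(1)F'(u)$.

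Fix $\eta>0$ and choose $c_\eta$ with $\Iso(y)\le\eta+c_\eta\,y(1-y)$ on $[0,1]$. The increments of $h_u$ are $O(\ln n/B)$, so Lemma~\ref{lem:bobkov} applies for large $n$ and yields
\[
\Iso(F(u))\le2\eta+(1+2\eta)F'(u).
\]
As $\eta$ is arbitrary, $F'\ge\Iso(F)-o(1)$. By \eqref{eq:flow}, $F$ is nondecreasing. If $F(u)\le\Phi(z+u)$, then $F$ stays in a fixed compact subset of $(0,1)$ on $[0,u]$. There, $(\Phi^{-1}\circ F)'=F'/\Iso(F)\ge1-o(1)$. In either case, $F(u)\ge\Phi(z+u)-o(1)$.
\end{proof}

\begin{theorem}\label{thm:conv}
Consider case (A) or (B), and fix $z\in\mathbb R$. Suppose that $\Cc\subseteq(\F^n)^L$ has a decoder with $\Lambda=e^{o(\sqrt n)}$ candidates per block and $P_t\ge\Phi(z)$ for all $t$. Then, uniformly in $L$ and $\Cc$,
\[
\frac1L\ln|\Cc|\le nC+\psi(z)\sqrt{n\tilde V}+o(\sqrt n).
\]
\end{theorem}

\begin{proof}
Let $\ve c$ be uniform on $\Cc$. Couple the outputs symbol by symbol, so that $\ve c\to\ve r^{s'}\to\ve r^{s}$ is a Markov chain for $s<s'$. For each block, draw a sequence of independent, uniformly random functions $\F^n\to\{0,1\}$. Their values at $\ve c_t$ are the \emph{hash bits} of block $t$. The functions are known to the receiver, and all entropies are conditioned on them.

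Let the observation $\mathcal O_u$ consist of $\ve r^{s(u)}$ and of the first $\lceil\log_2(qn^2\Lambda e^{b(u)})\rceil$ hash bits of every block. The receiver can compare these bits with those of the words in the list ($*$). This gives a guess for $\ve c_t$ that is wrong with probability at most $\varepsilon(u)+1/n$. Put $\mathcal H(u):=H(\ve c\mid\mathcal O_u)/L$. Since $nC_{1/n}=nC+O(1)$, and $\mathcal O_0$ contains $o(\sqrt n)$ hash bits per block,
\begin{equation}\label{eq:start}
\frac1L\ln|\Cc|=\frac1LI(\ve c;\mathcal O_0)+\mathcal H(0)\le nC+\mathcal H(0)+o(\sqrt n).
\end{equation}

We claim that for $0\le u<v\le2n^{1/3}$,
\begin{equation}\label{eq:step}
\mathcal H(u)-\mathcal H(v)\le(1+o(1))\,(v-u)\,\sigma\,\big(\varepsilon(u)+O(n^{-1/2})\big)+2\ln2 .
\end{equation}
Let $N_t$ consist of $\ve r_t^{s(v)}$ and of the hash bits of block $t$ that are in $\mathcal O_v$ but not in $\mathcal O_u$. Given $(\ve c,\mathcal O_u)$, the $N_t$ are independent, and the distribution of $N_t$ depends only on $(\ve c_t,\ve r_t^{s(u)})$. Let $E_t$ be the indicator that the guess for $\ve c_t$ from $\mathcal O_u$ is wrong. Then
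\[
L\big(\mathcal H(u)-\mathcal H(v)\big)=I(\ve c;\mathcal O_v\mid\mathcal O_u)\le\sum_tI(\ve c_t;N_t\mid\mathcal O_u)\le\sum_t\big(\ln2+I(\ve c_t;N_t\mid\mathcal O_u,E_t)\big).
\]
The event $E_t=0$ contributes nothing to the last mutual information, since $\ve c_t$ is then known. On $E_t=1$, we bound it by the relative entropy of $N_t$ with respect to a reference distribution. Under this reference, the new hash bits are uniform. Independently, $\ve r_t^{s(v)}$ has the distribution given $\ve r_t^{s(u)}$ that arises from i.i.d.\ uniform inputs. We obtain
\[
I(\ve c_t;N_t\mid\mathcal O_u,E_t)\le\E\Big[E_t\Big(\frac{(v-u)\sigma}2+\ln2+\sum_{i=1}^n\xi_i\Big)\Big],
\]
where $\xi_i\ge0$ is the relative entropy for the $i$-th symbol of the block.

By translation invariance, $\xi_i$ is a function of the $i$-th noise symbol of $\ve r_t^{s(u)}$. So the $\xi_i$ are i.i.d., and their mean can be computed with a uniform input:
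\[
\E\xi_i=C_{s(v)}-C_{s(u)}=(1+o(1))\frac{(v-u)\sigma}{2n}.
\]
Every value of a noise symbol has probability bounded away from zero, so $\xi_i=O(\E\xi_i)$. The Cauchy--Schwarz inequality then gives
\[
\E\Big[E_t\sum_i\xi_i\Big]\le n\,\E\xi_1\cdot\big(\Prob(E_t=1)+O(n^{-1/2})\big),
\]
which proves \eqref{eq:step}.

Fix $\eta>0$ and a large multiple $U$ of $\eta$. Sum \eqref{eq:step} along the points $0,\eta,2\eta,\dots,U,2U,4U,\dots$, stopping at the first point $u^*\ge n^{1/3}$. There are $O(\ln n)$ steps, so the terms $O(n^{-1/2})$ and $2\ln 2$ contribute $O(n^{1/3})$ in total. By Lemma~\ref{lem:key} and Fano's inequality for each block, $\mathcal H(u^*)=O(n^{1/3})$. Lemma~\ref{lem:key} also bounds the remaining terms:
\[
\frac{\mathcal H(0)}\sigma\le\eta\sum_{j\ge0}\big(1-\Phi(z+j\eta)\big)+O(1/U)+o(1)\le\psi(z)+\eta+O(1/U)+o(1).
\]
Since $\eta$ and $1/U$ can be arbitrarily small, the theorem follows from \eqref{eq:start}.
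\end{proof}

\subsection{Symmetric and Erasure Channels}

Let $P^*(n,k)$ be the supremum of all $\alpha$ for which some $(n,k|k_1)$ code, with any $k_1$, can be decoded with $P_t\ge\alpha$ for all $L$ and $t$.

\begin{theorem}\label{thm:main}
Consider the $q$-ary symmetric channel with $0<p<1-1/q$ or the erasure channel with $0<p<1$. If $k\ln q=nC+x\sqrt{nV}+o(\sqrt n)$, then $P^*(n,k)$ converges to the value $P^*(x)$ in \eqref{eq:limit}. For fixed $z\in\mathbb R$, the largest $k$ with $P^*(n,k)\ge\Phi(z)$ satisfies
\[
k\ln q=nC+\psi(z)\sqrt{nV}+o(\sqrt n).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:ach}, $\liminf P^*(n,k)\ge\Phi(z')$ whenever $\psi(z')>x$. Conversely, let $k$ be any dimension with $P^*(n,k)>\Phi(z')$. Take a corresponding code and $L=n$, so that $\frac1L\ln|\Cc|=k\ln q-O(1)$. Theorem~\ref{thm:conv} applies with $\tilde V=V$ and gives $k\ln q\le nC+\psi(z')\sqrt{nV}+o(\sqrt n)$. Both claims follow, since $\psi$ is a continuous decreasing bijection onto $(0,\infty)$.
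\end{proof}

\section{Applications}

In this section, the channel and $k$ are as in the first part of Theorem~\ref{thm:main}.

\subsection{Choice of the Memory}

Any $k_1$ with $k_1/\sqrt n\to\infty$ and $k_1/n\to0$ attains $P^*(x)$. In contrast, $k_1=o(\sqrt n)$ gives no gain in the limit. To see this, reveal all information except $\ve i_t^\diamond$ to the receiver. It must then decode the block code $\Cc_{01}$ of dimension $k-o(\sqrt n)$, so $P_t\le\Phi(-x)+o(1)$ by the normal approximation. The transition from no gain to the full gain therefore takes place at state dimension of order $\sqrt n$.

\subsection{Comparison with Block Codes and Blockwise Decoding}

Since $\psi(-x)>x$, we have $P^*(x)>\Phi(-x)$ for every $x$. So for large $n$, PUM codes strictly outperform the best independent block codes throughout this rate window, for every admissible $p$. The table lists the largest value of $x$ for three targets.

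\begin{center}
\begin{tabular}{l|ccc}
Success probability & $0.5$ & $0.9$ & $0.99$\\\hline
Independent block codes & $0$ & $-1.282$ & $-2.326$\\
PUM codes & $+0.399$ & $+0.047$ & $+0.003$
\end{tabular}
\end{center}

The bounded-distance decoder of \cite{DS} does not realize this gain at capacity. Let $p_a$, $p_a+p_b$ and $p_a+p_b+p_c$ be the probabilities that the error weight is within the decoding radius of the constituent codes of dimension $k+k_1$, $k$ and $k-k_1$, respectively. By \cite[Theorem~1]{PMB}, the success probability for a PUM code, far from both ends of the sequence, tends to
\[
p_a+\frac{p_a}{(1-p_b)^2}\big[p_b(2-p_a-2p_b)+p_ap_c\big].
\]
Take the erasure channel and $x=0$, and grant all constituent codes the radii of MDS codes. The central limit theorem gives $p_a+p_b=\frac12+o(1)$ and $p_c=p_b+o(1)$, uniformly in $k_1$. The expression becomes $\frac12-\frac{p_b^2}{1-p_b}+o(1)$, whereas $P^*(0)=1$.

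\subsection{The Streaming Scenario}

The decoder of Theorem~\ref{thm:ach} has a delay of $O(k_1/\sqrt n)$ blocks, which may grow arbitrarily slowly with $n$. It makes no use of the termination when $L-t$ exceeds this delay. Theorem~\ref{thm:conv} allows unlimited delay. Hence $P^*(x)$ is also the limit for streaming under any delay constraint that tends to infinity, measured in blocks.

On the erasure channel, decoding takes polynomial time. One solves the linear system given by the unerased symbols in the window and picks a solution uniformly at random. For uniform information, this maximizes the success probability among decoders that read this window. By linearity, the success probability is the same for all sent sequences.

\section{Conclusion}

We have found the limiting success probability of the best (P)UM codes near the capacity of $q$-ary symmetric and erasure channels. No code with more memory does better on the former, and no linear code does better on the latter.

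Several questions remain open. For the other additive channels of case (A), we only know that the second-order term lies between $\psi(z)\sqrt{nV}$ and $\psi(z)\sqrt{n\tilde V}$. If a (P)UM decoder has to find only $\ve i_t$, with failure probability $\epsilon<1/2$, then Theorem~\ref{thm:ach} applies unchanged and Theorem~\ref{thm:conv} applies with $\Phi(z)=1-2\epsilon$. The second-order term is then still positive and of order $\sqrt n$, but we have not determined its constant. Finally, our codes are not explicit, and our decoder for errors uses exhaustive search.

\end{document}
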